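\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib,enumerate,float,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The approximability of DR-submodular maximization over a convex set of given affine dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a non-monotone DR-submodular function and a general convex set $P\subseteq[0,1]^n$, the approximation ratio of the Frank-Wolfe algorithm depends on the starting point and may vanish. The algorithm is affine invariant, although DR-submodularity is not. We ask which ratio can be guaranteed in terms of the affine dimension $d$ of $P$ alone. We give a deterministic polynomial-time $\Omega(1/\sqrt d)$-approximation, however large $n$ is, whereas the known analysis yields order $1/d$. The starting points are computed from a separable quadratic upper bound on the objective. With $d^{O(1)}$ oracle calls, no algorithm does better than $O(1/\sqrt d)$. We also obtain the ratio $\Omega(\sqrt{k/d})$ in time $n^{O(k)}$, which is optimal within a factor $O(\sqrt{\ln n})$.
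\end{abstract}

\section{Introduction}
We study the problem
\[
x^*\in\arg\max_{x\in P}F(x)
\]
in the following setting.
\begin{enumerate}[(i)]
\item $P\subseteq[0,1]^n$ is compact and convex, and its affine hull has dimension $d\ge1$.
\item $F$ is $L$-smooth: $\|\nabla F(x)-\nabla F(y)\|\le L\|x-y\|$.
\item $F:[0,1]^n\to\mathbb R$ is non-negative and DR-submodular: $\nabla F(x)\ge\nabla F(y)$ whenever $x\le y$.
\item Oracles return $F(x)$ and $\nabla F(x)$ for $x\in[0,1]^n$, and maximize linear functions over $P$. Running time counts oracle calls and real arithmetic operations.
\end{enumerate}
We seek $x\in P$ with $F(x)\ge\alpha F(x^*)-\eps$.

\citet{Vondrak} proved that a constant $\alpha$ requires exponentially many queries. Improving on \citet{Durr}, \citet{Du5} showed that a Frank-Wolfe algorithm started at a point of least $\ell_\infty$-norm attains
\begin{equation}\label{eq:old}
\alpha=\tfrac14\Big(1-\min_{x\in P}\|x\|_\infty\Big).
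\end{equation}
\citet{Du} made the running time polynomial, and \citet{MF} proved that (\ref{eq:old}) is optimal for each fixed value of the minimum. The recent improvements of \citet{AD} and \citet{Chen} concern down-closed sets.

A feasible set often has far fewer degrees of freedom than coordinates. For example, $x$ may list the exposures of $n$ customers to a campaign governed by $d$ parameters. The Frank-Wolfe iterates then live in a $d$-dimensional space, and \emph{it is natural to ask for the best ratio as a function of $d$}. We have not found this question in the literature. A first answer follows from (\ref{eq:old}). Rescale the bounding box of $P$ to the unit cube. By the Minkowski--Radon theorem, all coordinates of the centroid are then at most $d/(d+1)$, so $\alpha\ge1/(4(d+1))$.

Our main result (Theorem~\ref{thm:main}) is a polynomial-time algorithm with
\begin{equation}\label{eq:new}
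\alpha=\frac1{750\sqrt{d+1}}.
\end{equation}
We have not optimized the constant. The order is optimal for algorithms that make $d^{O(1)}$ oracle calls (Theorem~\ref{thm:lower}). Theorems~\ref{thm:trade} and~\ref{thm:lower} also determine, up to a factor $O(\sqrt{\ln n})$, what can be gained from larger running times.

One cannot reduce to the case $n=d$ by parametrizing $P$, because this destroys DR-submodularity: on the segment $(t,1-t)$, the function $x_1(1-x_2)$ becomes $t^2$. Our approach is to bound $F$ from above by a computable separable quadratic (Lemma~\ref{lem:major}). A quadratic form does survive restriction to the affine hull, where its rank is at most $d+1$. We use this rank bound to produce $3n+1$ starting points, one of which is good.

The closest geometric precedent we know is in robust optimization, where a convex subset of $\mathbb R^n_+$ is dominated by a simplex within a factor $O(\sqrt n)$ \citep{BG,BEG}. That construction counts coordinates and ignores the objective. Using a local optimum to guide a second algorithm is an idea from \citet{BF}. Our oracle model is that of \citet{Vondrak} and \citet{MF} in allowing queries throughout the cube, while \citet{Du5} query only in $P$.

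Section~\ref{sec:alg} contains the algorithm and its analysis, Section~\ref{sec:lower} the inapproximability result, and Section~\ref{sec:concl} two open questions.

\section{The Frank-Wolfe algorithm with restarts}\label{sec:alg}

With $O(n)$ linear optimizations we find the affine hull of $P$ and the range of each coordinate. We fix and delete the coordinates that are constant on $P$. Increasing $L$ if necessary, we assume $\eps\le nL$. Put
\[
m=d+1,\qquad D=40m,\qquad T=\lceil nL/(8\eps)\rceil .
\]
The affine functions on the affine hull form an $m$-dimensional space. We fix a basis and identify such a function $\lambda$ with a vector of $\mathbb R^m$, writing $\lambda(x)=\lambda^\top\hat x$. The \emph{slacks} $\ell_1,\dots,\ell_{2n}$ are the functions $x_i$ and $1-x_i$. They span $\mathbb R^m$.

Once the algorithm has computed a point $c$, we split the coordinates into the \emph{classes} $I=\{i:c_i\le1/2\}$ and $J=[n]\setminus I$, and write
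\[
\bar x_i=\begin{cases}x_i,&i\in I,\\ 1-x_i,&i\in J,\end{cases}
\qquad f(\bar x)=F(x),\qquad q=\bar c,\qquad R=10(F(c)+\eps).
\]
We also abbreviate $i'=2n+i$.

\begin{algorithm}[H]
\caption{Frank-Wolfe with restarts}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{FW-Restart}{$F,P,\eps$}
\State Compute the center $o$ and the pairs $(\nu_j,\lambda_j)_{j\le2n}$ of Lemma~\ref{lem:center}.
\State Find $c\in P':=\frac12(o+P)$ with $\max_{y\in P'}\langle\nabla F(c),y-c\rangle\le\eps$.\label{line:stat}
\State Compute the vectors $g,h$ of Lemma~\ref{lem:major}.
\State Set $\lambda_{i'}(x)=\bar x_i/q_i$ and $\nu_{i'}=g_iq_i/R$ for $i\in[n]$, and $M=\sum_{j=1}^{3n}\nu_j\lambda_j\lambda_j^\top$.
\State Set $W^0=h$, and $W^j_i=\nu_{i'}(\lambda_{i'}^\top M^{-1}\lambda_j)^2$ for $j\in[3n]$, $i\in[n]$.\label{line:budget}
\For{$W\in\{W^0,\dots,W^{3n}\}$}
\State Let $x(0)$ be a fair point for $W$ (Lemma~\ref{lem:fair}).
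\For{$t=0,\dots,T-1$}
\State $v(t)\in\arg\max_{v\in P}\langle\nabla F(x(t)),v\rangle$
\State $x(t+1)=x(t)+\big(v(t)-x(t)\big)/(T+t+1)$
\EndFor
\EndFor
\State \textbf{return} the best of $c$ and the final points $x(T)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

We add three remarks.
\begin{enumerate}[(1)]
\item We call $W$ a \emph{budget}. A large $W_i$ asks for a starting point with a large slack $\bar x_i$.
\item Line~\ref{line:stat} is the non-convex Frank-Wolfe method \citep{LJ}. Start at a maximizer of $\langle\nabla F(o),\cdot\rangle$ over $P'$. By smoothness its value is within $nL$ of $\max_{P'}F$. While the condition fails, move a fraction $\eps/(nL)$ of the way to the violating point. This gains at least $\eps^2/(2nL)$, so there are at most $2(nL/\eps)^2$ moves.
\item Only the computation of $g$ and $h$ queries $F$ outside $P$.
\end{enumerate}

\subsection{Analysis}
We use the standard facts that $F$ is concave along non-negative directions, that $F(x)+F(y)\ge F(x\vee y)+F(x\wedge y)$, and that \citep{Hassani}
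\begin{equation}\label{eq:hassani}
\langle\nabla F(x),y-x\rangle\ge F(x\vee y)+F(x\wedge y)-2F(x).
\end{equation}
Write $a_\pm=\max\{\pm a,0\}$, and $w(S)=\sum_{i\in S}w_i$. We also have
\begin{equation}\label{eq:grad}
\sum_ix_i(\partial_iF(x))_+\le F(x),\qquad \sum_i(1-x_i)(\partial_iF(x))_-\le F(x).
\end{equation}
For the first inequality, lower to $0$ all coordinates with positive derivative, and use concavity and $F\ge0$. The second is symmetric.

\subsubsection{Three lemmas}

The first lemma refines the bound $F(x\vee x^*)\ge(1-\|x\|_\infty)F(x^*)$ of \citet{FNS}, replacing the maximum by a fixed weighted average.

\begin{lem}\label{lem:weights}
Let $G$ be a non-negative DR-submodular function on a unit cube, and let $x$ be a point of the cube. In polynomial time one can find $\omega\ge0$ with $\sum_i\omega_i\le G(x)$ such that
\[
G\big((x_i+t_i(1-x_i))_i\big)\ge G(x)-\sum_i\omega_it_i\qquad\text{whenever all }t_i\in[0,1].
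\]
\end{lem}
\begin{proof}
The set function $\psi(S)=G(x\vee\one_S)-G(x)$ is submodular, with $\psi(\emptyset)=0$ and $\psi\ge-G(x)$. By the min-max theorem of \citet{Edmonds}, there is a vector $w$ with $w(S)\le\psi(S)$ for all $S$ and $\sum_i(w_i)_-=-\min\psi$. The algorithm of \citet{Schrijver} finds one in strongly polynomial time. Put $\omega_i=(w_i)_-$. Let $S$ contain each $i$ independently with probability $t_i$. Since $G$ is concave in each coordinate, the left side of the claim is at least $\E\,G(x\vee\one_S)\ge G(x)-\E\,\omega(S)$.
\end{proof}

Apply the lemma to $F$ at $x^*$ and to $F(\one-\cdot)$ at $\one-x^*$. Increase the weights until each of the two vectors sums to $F(x^*)$. This gives one weight $\omega_j$ for each slack. Define
\[
\phi(x)=\sum_{j=1}^{2n}\omega_j\min\Big\{1,\frac{\ell_j(x)}{\ell_j(x^*)}\Big\},
\]
where the minimum is $1$ if $\ell_j(x^*)=0$. Then $\sum_j\omega_j=2F(x^*)$, and for all $x\in[0,1]^n$,
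\begin{equation}\label{eq:phi}
\phi(x)\le F(x\vee x^*)+F(x\wedge x^*)\le F(x)+F(x^*).
\end{equation}
The function $\phi$ is used only in the analysis.

The second lemma constructs a weighted center of the kind used by \citet{LS}, adapted to a set given by a linear optimization oracle.

\begin{lem}\label{lem:center}
In time polynomial in $n$ one can find $o\in P$ with positive slacks, and $\nu_1,\dots,\nu_{2n}\ge0$, such that $\lambda_j=\ell_j/\ell_j(o)$ and $M_0=\sum_{j\le2n}\nu_j\lambda_j\lambda_j^\top$ satisfy $M_0\succ0$ and
\[
\sum_{j\le2n}\nu_j\lambda_j(x)\le1,\qquad\lambda_j^\top M_0^{-1}\lambda_j\le20m,\qquad\lambda_j(x)\le20m
\]
for all $x\in P$ and $j\le 2n$.
\end{lem}
\begin{proof}
Choose a maximizer over $P$ of each slack, let $p_0$ be their average, and put $C=\frac12(p_0+P)$. Then $\ell_j(x)\le4n\,\ell_j(y)$ for $x\in P$ and $y\in C$. For $y\in C$ and a probability vector $\mu$ on $[2n]$, let
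\[
\Psi(y,\mu)=\ln\det\sum_j\mu_j\frac{\ell_j\ell_j^\top}{\ell_j(y)^2}.
\]
This is concave in $\mu$. It is convex in $y$, because the Cauchy--Binet formula writes the determinant as a sum of log-convex functions. With $\eta=1/(200n^2)$, we first find $(o,\mu)$ such that
\begin{equation}\label{eq:saddle}
\Psi(o,\mu')\le\Psi(y,\mu)+\eta\qquad\text{for all $y\in C$ and all $\mu'$}.
\end{equation}

For fixed $y$, the algorithm of \citet{Kh} maximizes $\Psi(y,\cdot)$ within $\eta/2$ in time polynomial in $n$ and $1/\eta$. Choose points $y^1,y^2,\ldots$ by the online Frank-Wolfe algorithm \citep{HK}, with losses $\Psi(\cdot,\mu^t)$, where $\mu^t$ is such a response to $y^t$. That algorithm uses one linear optimization per round. Its average regret after $t$ rounds is $O(G\Delta t^{-1/4})$ for convex losses with gradients bounded by $G$ on a set of diameter $\Delta$. In the coordinates $\ell_j(y)/\max_P\ell_j\in[1/(4n),1]$, we have $\Delta\le\sqrt{2n}$ and $G\le8nm$. So the average regret falls below $\eta/2$ in polynomially many rounds. By convexity and concavity, the averages $o$ of the $y^t$ and $\mu$ of the $\mu^t$ then satisfy (\ref{eq:saddle}).

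Let $A=\sum_j\mu_j\lambda_j\lambda_j^\top$ and $\tau_j=\lambda_j^\top A^{-1}\lambda_j$, so that $\sum_j\mu_j\tau_j=m$. We claim that
\begin{equation}\label{eq:tau}
\tau_j\le m+\tfrac12\quad(j\le2n),\qquad\sum_j\mu_j\tau_j\lambda_j(y)\le2m\quad(y\in C).
\end{equation}
If the first bound fails, replace $\mu$ by $(\mu+\beta e_j)/(1+\beta)$ with $\beta=1/(8m^2)$. Since $m\le2n$, this increases $\Psi$ by
\[
\ln(1+\beta\tau_j)-m\ln(1+\beta)\ge\frac\beta2-2\beta^2m^2=\frac1{32m^2}>\eta,
\]
contradicting (\ref{eq:saddle}). If the second fails, replace $o$ by $o+t(y-o)$ with $t=1/(64n^2)$. The numbers $\delta_j=t(\lambda_j(y)-1)$ lie in $[-t,4nt]$, so $(1+\delta_j)^{-2}\le1-2\delta_j+4\delta_j^2\le1-2\delta_j+t$. By concavity of $\ln\det$, the change in $\Psi$ is at most
\[
\sum_j\mu_j\tau_j(t-2\delta_j)\le-tm<-\eta,
\]
again a contradiction.

Set $\nu_j=\mu_j/8$ if $\tau_j\ge m/2$, and $\nu_j=0$ otherwise. The first assertion follows from (\ref{eq:tau}) with $y=(p_0+x)/2$. Next,
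\[
\sum_{\tau_j<m/2}\mu_j\tau_j\le\sum_j\mu_j\big(m+\tfrac12-\tau_j\big)=\tfrac12 .
\]
Thus the discarded part $B$ of $A$ has $\operatorname{tr}(A^{-1}B)\le1/2$. Hence $M_0\succeq A/16$ and $\lambda_j^\top M_0^{-1}\lambda_j\le16m+8\le20m$. Finally, by Cauchy--Schwarz,
\[
\max_j\lambda_j(x)^2\le20m\,\hat x^\top M_0\hat x=20m\sum_j\nu_j\lambda_j(x)^2\le20m\max_j\lambda_j(x).\qedhere
\]
\end{proof}

Every $u\in P'$ has $\bar u\ge\bar o/2$. Consequently,
\begin{equation}\label{eq:D}
\bar x\le D\bar u\qquad(x\in P,\ u\in P').
\end{equation}
The third lemma computes an approximately proportionally fair point in the sense of \citet{Kelly}.

\begin{lem}\label{lem:fair}
For any $W\in\mathbb R^n_+$, $O(D^2\ln D)$ linear optimizations yield a \emph{fair point}, that is, a point $u\in P'$ with $\sum_iW_i\bar x_i/\bar u_i\le3\|W\|_1$ for all $x\in P$.
\end{lem}
\begin{proof}
We may assume $\|W\|_1=1$. Start at $u=o$. While some $y\in P'$ has $\sum_iW_i\bar y_i/\bar u_i>3/2$, move $u$ a fraction $t=1/(4D^2)$ of the way to $y$. By (\ref{eq:D}) and the inequality $\ln(1+a)\ge a-a^2$ for $a\ge-1/2$, the potential $\sum_iW_i\ln\bar u_i$ gains at least $t/2-t^2D^2=1/(16D^2)$. Its total gain is at most $\ln D$. At termination, take $y=(o+x)/2$.
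\end{proof}

\subsubsection{The Lyapunov function for an arbitrary starting point}

We follow \citet{Du5} and \citet{Du}, with $\phi$ in place of the $\ell_\infty$-bound.

\begin{lem}\label{lem:fw}
The inner loop, started at any $u\in P$, ends with $F(x(T))\ge\frac14\phi(u)-\eps$.
\end{lem}
\begin{proof}
Write $s=T+t$. The iterate $x(t)$ is a convex combination of points of $P$ in which $u$ has coefficient $T/s$. Each slack of $x(t)$ is therefore at least $T/s$ times that of $u$, and $\phi(x(t))\ge(T/s)\phi(u)$. Smoothness, the choice of $v(t)$, (\ref{eq:hassani}) and (\ref{eq:phi}) give
\[
F(x(t+1))\ge F(x(t))+\frac1{s+1}\Big(\frac Ts\phi(u)-2F(x(t))\Big)-\frac{nL}{2(s+1)^2}.
\]
Multiplying by $s(s+1)$, we see that
\[
E(t)=(T+t-1)(T+t)F(x(t))-tT\phi(u)
\]
satisfies $E(t+1)-E(t)\ge-nL/2$. Since $E(0)\ge0$, we obtain $4T^2F(x(T))\ge T^2\phi(u)-TnL/2$.
\end{proof}

\subsubsection{Bounding the objective from above by a separable quadratic}

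In the folded coordinates $\bar x$, DR-submodularity takes the following form.
\begin{quote}
$(*)$\quad $\partial_if$ is non-increasing in the coordinates of the class of $i$, and non-decreasing in those of the other class.
\end{quote}
In particular, $f$ is DR-submodular in each class separately. It can be much larger than $f(q)$ through interaction between the two classes. The next lemma bounds this interaction one coordinate at a time.

\begin{lem}\label{lem:major}
In polynomial time one can compute $g,h\in\mathbb R^n_+$ with the following properties.
\begin{enumerate}[(a)]
\item $\|h\|_1\le R$, and $\langle g,\bar x\rangle\le R$ for all $x\in P$.
\item If $H\ge1$, $y\in[0,1]^n$ and $q\le y\le Hq$, then
\[
f(y)\le\big(2\lceil\log_2H\rceil+3\big)F(c)+\sum_{i:\,y_i>q_i}\Big(\frac{6g_iy_i^2}{q_i}+4Hh_i\Big).
\]
\end{enumerate}
\end{lem}
\begin{proof}
\emph{Construction.} Let $K$ be either class and $K'$ the other. Let $q^K$ be $q$ with its $K$-coordinates halved. These coordinates can also be doubled inside the cube, since $q_i\le1/2$. Concavity along that line gives $f(q^K)\le\frac32F(c)$. Set
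\[
h_i=q_i\big(\partial_if(q^K)\big)_+\qquad(i\in K).
\]
Applying (\ref{eq:grad}) within the class $K$ gives $h(K)\le2f(q^K)\le3F(c)$.

Now apply Lemma~\ref{lem:weights} at $q^K$ to $f$ as a function of the $K'$-coordinates, and divide the resulting weights by $1-q_i\ge1/2$. We obtain $\gamma_i\ge0$ for $i\in K'$, with $\gamma(K')\le3F(c)$ and
\begin{equation}\label{eq:gamma}
f(q^K+b)-f(q^K)\ge-\langle\gamma,b\rangle
\end{equation}
for all $b\ge0$ supported on $K'$ with $q+b\le\one$. The two choices of $K$ define $h$ and $\gamma$ on all of $[n]$. Put
\[
g_i=(\partial_if(q))_++\gamma_i .
\]

\emph{Proof of (a).} We have $\|h\|_1\le6F(c)$. Consider the affine function
\[
\Lambda(x)=\sum_i\Big[(\partial_iF(c))_+\,x_i+(\partial_iF(c))_-\,(1-x_i)\Big].
\]
It is non-negative on the cube, and $\Lambda(x)-\Lambda(c)=\langle\nabla F(c),x-c\rangle$. By (\ref{eq:grad}), $\Lambda(c)\le2F(c)$, so line~\ref{line:stat} gives $\Lambda\le2F(c)+\eps$ on $P'$. Evaluating at $(o+x)/2$, we get
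\begin{equation}\label{eq:Lambda}
\langle\nabla F(c),x-c\rangle\le\Lambda(x)\le4F(c)+2\eps\qquad(x\in P).
\end{equation}
Hence $\langle g,\bar x\rangle\le\Lambda(x)+\|\gamma\|_1\le R$.

\emph{Proof of (b).} Let $t\ge1$. Suppose that $0\le a\le tq$ is supported on $A\subseteq K$, that $b\ge0$ is supported on $K'$, and that $q+a+b\le\one$. We claim that
\begin{equation}\label{eq:step}
f(q+a+b)\le f(q)+3t\langle g,b\rangle+t\,h(A).
\end{equation}
Put $\tilde a=a/(2t)$, so that $q-\tilde a\ge q^K$. Property $(*)$ and (\ref{eq:gamma}) give
\begin{align*}
f(q+b)-f(q)&\le\langle\nabla f(q),b\rangle\le\langle g-\gamma,b\rangle,\\
f(q)-f(q-\tilde a)&\le\langle\nabla f(q^K),\tilde a\rangle\le h(A)/2,\\
f(q-\tilde a)-f(q-\tilde a+b)&\le f(q^K)-f(q^K+b)\le\langle\gamma,b\rangle .
\end{align*}
Their sum is $f(q+b)-f(q-\tilde a+b)\le\langle g,b\rangle+h(A)/2$. By concavity along $a$,
\[
f(q+a+b)\le f(q+b)+2t\big[f(q+b)-f(q-\tilde a+b)\big].
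\]
Together with $f(q+b)\le f(q)+\langle g,b\rangle$, this proves (\ref{eq:step}).

Let $Y=\{i:y_i>q_i\}$ and $\kappa=\lceil\log_2H\rceil$. Put $v^{-1}=0$ and $v^r=(y-q)\wedge2^rq$ for $0\le r\le\kappa$, so that $q+v^\kappa=y$. We move from $q$ to $y$ in $2(\kappa+1)$ steps: for $r=0,\dots,\kappa$, we add first the $I$-part and then the $J$-part of $v^r-v^{r-1}$.

Consider a step of round $r$ that adds $b$ in the class $K'$. Let $a\le2^rq$ be the total already added in $K$. By $(*)$, removing the earlier additions in $K'$ can only increase the gain of this step. The gain is therefore at most
\[
f(q+a+b)-f(q+a)\le f(q)+3\cdot2^r\langle g,b\rangle+2^rh(Y\cap K),
\]
by (\ref{eq:step}) and $f\ge0$. If $b_i>0$, then $r=0$ or $2^{r-1}q_i<y_i$, and in both cases $2^r\le2y_i/q_i$. The additions to coordinate $i$ total at most $y_i$, and $\sum_r2^r\le4H$. Summing the gains proves (b).
\end{proof}

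\subsubsection{Approximation ratio and running time}

\begin{thm}\label{thm:main}
In time polynomial in $n$ and $L/\eps$, Algorithm \textsc{FW-Restart} returns $x\in P$ with
\[
F(x)\ge\frac{F(x^*)}{750\sqrt{d+1}}-\eps .
\]
\end{thm}
\begin{proof}
The running time follows from the lemmas and remark (2). Let $U=F(x)+\eps$ for the returned point $x$, so that $R\le10U$. Let $z=\overline{x^*}$. Denote by $\pi_i$ and $\pi_i'$ the weights that $\phi$ gives to the slacks $\bar x_i$ and $1-\bar x_i$, respectively.

\emph{Step 1: no budget overlaps much with $\pi$.} Let $W$ be a budget and $u$ its fair point. By Cauchy--Schwarz and Lemmas~\ref{lem:fair} and~\ref{lem:fw},
\begin{equation}\label{eq:overlap}
\Big(\sum_i\sqrt{\pi_iW_i}\Big)^2\le\sum_i\pi_i\min\Big\{1,\frac{\bar u_i}{z_i}\Big\}\cdot\sum_iW_i\max\Big\{1,\frac{z_i}{\bar u_i}\Big\}\le4\phi(u)\|W\|_1\le16U\|W\|_1 .
\end{equation}

\emph{Step 2: the quadratic bound must overlap with $\pi$.} Since $1-q_i\ge1/2$, inequalities (\ref{eq:phi}), (\ref{eq:hassani}) and (\ref{eq:Lambda}) give
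\[
\|\pi'\|_1\le2\phi(c)\le2\big(6F(c)+2\eps\big)\le12U .
\]
Thus $\|\pi\|_1\ge2F(x^*)-12U$. Define
\[
\sigma_i=\frac{6g_iz_i^2}{q_i}+4Dh_i,\qquad
y_i=\begin{cases}\max\{z_i,q_i\},&\sigma_i\le\pi_i,\\ q_i,&\sigma_i>\pi_i.\end{cases}
\]
By (\ref{eq:D}), $q\le y\le Dq$. We bound $f(y)$ from below by (\ref{eq:phi}) and from above by Lemma~\ref{lem:major}(b):
\[
\sum_{\sigma_i\le\pi_i}\pi_i-F(x^*)\le f(y)\le\big(2\lceil\log_2D\rceil+3\big)U+\sum_{\sigma_i\le\pi_i}\sigma_i .
\]
The left side is at least $F(x^*)-12U-\sum_{\sigma_i>\pi_i}\pi_i$. Since $\min\{\pi_i,\sigma_i\}\le\sqrt{\pi_i\sigma_i}$, it follows that
\[
F(x^*)\le\big(2\lceil\log_2D\rceil+15\big)U+\sum_i\sqrt{\pi_i\sigma_i}.
\]
Using $g_iz_i^2/q_i=R\,\nu_{i'}\lambda_{i'}(x^*)^2$, we arrive at
\begin{equation}\label{eq:master}
F(x^*)\le\big(2\lceil\log_2D\rceil+15\big)U+\sqrt{4D}\sum_i\sqrt{\pi_ih_i}+\sqrt{6R}\sum_i\sqrt{\pi_i\nu_{i'}}\,\lambda_{i'}(x^*).
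\end{equation}
The first term is at most $30\sqrt m\,U$. By (\ref{eq:overlap}) with $W=h$, the second is at most $\sqrt{160m}\cdot4\sqrt{UR}\le160\sqrt m\,U$.

\emph{Step 3: the rank bound.} Each $\lambda_{i'}$ is one of $\lambda_1,\dots,\lambda_{2n}$ multiplied by a factor in $(0,2]$, and $M\succeq M_0$. Lemmas~\ref{lem:center} and~\ref{lem:major}(a) therefore give
\begin{equation}\label{eq:rank}
\|W^j\|_1\le\sum_{l=1}^{3n}\nu_l(\lambda_l^\top M^{-1}\lambda_j)^2=\lambda_j^\top M^{-1}\lambda_j\le80m,
\qquad\sum_{l=1}^{3n}\nu_l\lambda_l(x^*)\le2
\end{equation}
for every $j\in[3n]$. By the definition of $M$,
\begin{equation}\label{eq:repro}
\hat x^*=\sum_{j=1}^{3n}\nu_j\lambda_j(x^*)\,M^{-1}\lambda_j ,
\end{equation}
and the coefficients $\nu_j\lambda_j(x^*)$ are non-negative. Applying $\sqrt{\nu_{i'}}\,\lambda_{i'}^\top$ to both sides yields
\[
\sqrt{\nu_{i'}}\,\lambda_{i'}(x^*)\le\sum_j\nu_j\lambda_j(x^*)\sqrt{W_i^j}.
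\]
Multiply by $\sqrt{\pi_i}$, sum over $i$, and use (\ref{eq:overlap}) and (\ref{eq:rank}):
\[
\sum_i\sqrt{\pi_i\nu_{i'}}\,\lambda_{i'}(x^*)\le2\cdot4\sqrt{80mU}.
\]
The third term of (\ref{eq:master}) is thus at most $8\sqrt{4800m}\,U\le555\sqrt m\,U$. In total, $F(x^*)\le745\sqrt m\,U$.
\end{proof}

\subsection{Larger ratios in more time}

\begin{thm}\label{thm:trade}
For each integer $1\le k\le d$, the ratio $\Omega(\sqrt{k/d})$ can be attained deterministically, with additive error $\eps$, in time $n^{O(k)}\operatorname{poly}(n,L/\eps)$.
\end{thm}
\begin{proof}
We reduce each term of (\ref{eq:master}) to $O(\sqrt{m/k})\,U$.

\emph{Guessing a better center.} Give $\mathbb R^m$ the inner product defined by $M_0$, and let $B=\conv\{\pm2M_0^{-1}\lambda_j:j\le2n\}$. Its squared diameter is $O(m)$. Consider the Frank-Wolfe method with steps $2/(t+2)$, started at $0$, for minimizing $\frac12\|\xi-\hat x^*\|_{M_0}^2$ over $\xi\in B$. By \citet[Theorem~2]{Jaggi}, one of its first $k+2$ iterates $\xi$ has duality gap $O(m/k)$. With $e=\hat x^*-\xi$, that gap equals $2\max_j|\lambda_j^\top e|-e^\top M_0\xi$. Moreover,
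\[
e^\top M_0\xi\le e^\top M_0\hat x^*=\sum_{j\le2n}\nu_j\lambda_j(x^*)\,\lambda_j^\top e\le\max_j|\lambda_j^\top e| .
\]
Hence $\max_j|\lambda_j^\top e|=O(m/k)$.

An iterate is determined by its sequence of vertices, so we can list $n^{O(k)}$ candidates for $\xi$ without knowing $x^*$. For each candidate, find $p\in P$ that minimizes $\max_{j\le2n}|\lambda_j(p)-\lambda_j^\top\xi|$ within $1$. The online algorithm in Lemma~\ref{lem:center}, with this fixed loss, does so in polynomial time. For the correct candidate,
\[
\lambda_j(x^*)\le\lambda_j(p)+O(m/k)\qquad(j\le2n).
\]
Run the algorithm once for each $p$, using $(o+p)/2$ in place of $o$ in line~\ref{line:stat}, and keep the best output. For the correct $p$ we have $q\ge(\bar o+\bar p)/4$, and so $z\le Hq$ with $1\le H=O(m/k)$. Steps 1 and 2 now prove (\ref{eq:master}) with $H$ in place of $D$, and (\ref{eq:rank}) holds with $320m$ in place of $80m$. This handles the first two terms.

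\emph{More budgets.} In line~\ref{line:budget}, add the $n^{O(k)}$ budgets $W_i=\nu_{i'}(\lambda_{i'}^\top\zeta)^2$, where $\zeta$ is $2/k$ times a sum of at most $k$ vectors $M^{-1}\lambda_j$, with repetitions allowed. We analyze them by Maurey's sampling argument \citep{Pisier}. Draw $k$ independent terms, each equal to $M^{-1}\lambda_j$ with probability $\nu_j\lambda_j(x^*)/2$, and to $0$ otherwise. By (\ref{eq:repro}), $\E\zeta=\hat x^*$. Splitting second moments into squared means and variances gives
\[
\E\|W\|_1\le\sum_i\nu_{i'}\lambda_{i'}(x^*)^2+\frac4k\max_j\lambda_j^\top M^{-1}\lambda_j\le H+O(m/k).
\]
By (\ref{eq:overlap}) and Jensen's inequality,
\[
\sum_i\sqrt{\pi_i\nu_{i'}}\,\lambda_{i'}(x^*)\le\E\sum_i\sqrt{\pi_iW_i}\le4\sqrt{U\,\E\|W\|_1}=O\big(\sqrt{Um/k}\big).
\]
This handles the third term.
\end{proof}

\section{Inapproximability}\label{sec:lower}

The next theorem counts only calls to the linear optimization oracle. The objective is a quadratic that is known to the algorithm.

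\begin{thm}\label{thm:lower}
Let $n\ge d$. For every randomized algorithm making at most $Q\ge1$ linear optimizations, there is an instance with $\dim P\le d$, $L\le1$ and $F(x^*)=1$ on which the expected value of the output is $O(\sqrt{\ln(2dQ)/d})$. If $Q\le d^k$ for an integer $k\ge1$, there is also such an instance on which it is $O(k/\sqrt d)$.
\end{thm}
\begin{proof}
We may assume that $d$ is large. Let $N\le d/2$, and let $\mathcal S$ be a family of $s$-subsets of $[N]$ in which distinct sets share at most $t$ elements, where $t\ge1$. We prove the bound
\begin{equation}\label{eq:lb}
\frac{3t}s+\frac{4Q+s}{|\mathcal S|}.
\end{equation}
We use $2N$ coordinates, written $(a,\one-b)$, and fix the others at $0$. Take the directed cut function of \citet{Vondrak},
\[
F(a,\one-b)=\langle a,b\rangle/s .
\]
Color each set in $\mathcal S$ red or blue by a fair coin, and independently choose a uniform $S^*\in\mathcal S$. Let $\mathcal A$ consist of the red sets, $S^*$ and $\emptyset$. Let $\mathcal B$ consist of the blue sets, $S^*$ and $\emptyset$. Identifying sets with their indicator vectors, put
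\[
P=\{(a,\one-b):a\in\conv\mathcal A,\ b\in\conv\mathcal B\}.
\]
The optimum is $1$, attained at $a=b=\one_{S^*}$.

The oracle treats $a$ and $b$ separately. For each, it sorts $\mathcal S\cup\{\emptyset\}$ by the queried objective, with a fixed rule for ties, and scans until it meets a member of the relevant family. Consider the \emph{reference run}, in which $S^*$ is not added to either family and the algorithm is stopped after $Q$ calls. This run is independent of $S^*$. A set scanned for the first time ends the current scan with probability $1/2$, so at most $4Q$ members of $\mathcal S$ are scanned in expectation. If $S^*$ is not among them, the true run equals the reference run.

For any $a=\sum_S\alpha_S\one_S\in\conv(\mathcal S\cup\{\emptyset\})$, we have $a(S)\le t+s\alpha_S$. Hence at most $s$ sets $S\in\mathcal S$ satisfy $a(S)>2t$. On the other hand, $S^*$ is the only non-empty common member of $\mathcal A$ and $\mathcal B$. A feasible point with $a=\sum_{S\in\mathcal A}\alpha_S\one_S$ therefore has value at most $t/s+\alpha_{S^*}$. If its value exceeds $3t/s$, then $a(S^*)>2t$.

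So the output exceeds $3t/s$ only if $S^*$ belongs to a list that is determined by the reference run and has expected length at most $4Q+s$. This proves (\ref{eq:lb}) on average, and hence for some instance.

For the first claim, take $N=\lfloor d/2\rfloor$, $s=\lceil\sqrt{N\ln(dQ)}\rceil$ and $t=3s^2/N$. The claim is trivial unless $t<s$. A uniform $s$-set meets a fixed one in more than $t$ elements with probability at most $e^{-s^2/N}\le1/(dQ)$, by the Chernoff bound for sampling without replacement \citep{Hoeffding}. A maximal family $\mathcal S$ thus has at least $dQ$ members, and (\ref{eq:lb}) gives the claim.

For the second, take a prime $s$ with $d/8\le s^2\le d/2$, and put $N=s^2$ and $t=3k$. Again we may assume $t<s$. Let $\mathcal S$ consist of the graphs of the polynomials of degree at most $t$ over $\mathbb F_s$ \citep{KS}. Then $|\mathcal S|=s^{3k+1}\ge sQ$, so (\ref{eq:lb}) is at most $(9k+5)/s$.
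\end{proof}

\section{Conclusions}\label{sec:concl}

When $n$ is bounded by any fixed polynomial in $d$, the best ratio attainable in polynomial time is $\Theta(1/\sqrt d)$. In the same regime, a ratio $\alpha$ between a large multiple of $\sqrt{\ln d/d}$ and a small constant needs $e^{\Omega(\alpha^2d)}$ oracle calls, and $e^{O(\alpha^2d\ln d)}\operatorname{poly}(n,L/\eps)$ calls suffice. The guarantee (\ref{eq:new}) itself holds for every $n$. In particular, the convex hull of any $V$ points admits the ratio $1/(750\sqrt V)$.

Two questions remain open. Can the order $1/\sqrt d$ be reached when $F$ may be queried only on $P$, as in \citet{Du5}? And can it be reached from polynomially many starting points that depend on $P$ alone?

\end{document}
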